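# Sub-greedy hardness made simple: One gadget is enough

Claude

*Autonomous unpublished manuscript*

## Abstract

The sub-greedy method of Crescenzi, Gambosi, Nicosia, Penna and Unger (2007) balances temporary tasks on-line by running the greedy algorithm on a subgraph of the graph of allowed assignments. Its authors proved that, unless P = NP, four versions of the problem of choosing this subgraph cannot be approximated within certain constants. We give a simpler proof of this result. We reduce from three-dimensional matching, with a single gadget made of two task types, and one counting argument serves all four versions. The constants also improve: from 21/20 to 7/6 for the two unweighted versions, and from 9/8 and 15/14 to 6/5 and 39/35 for the two weighted ones.

*Keywords:* Computational complexity; Hardness of approximation; Load balancing; On-line algorithm

## 1. Introduction

In on-line load balancing, tasks must be placed on $n$ processors as they arrive, and the aim is to keep the largest load small. We consider *temporary tasks* under *restricted assignment*, which means the following.

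- A task has a weight and a type, and the type determines the processors that may serve it.
- A task stays on the processor chosen at its arrival.
- A task leaves at a time that is not known in advance.

The greedy algorithm chooses an allowed processor of least load. Its competitive ratio is $\Theta(n^{2/3})$ in general [1], whereas the best possible ratio is $\Theta(\sqrt n)$ [1,2]. For linearly ordered servers, a constant ratio can be achieved [3].

Extending the cluster algorithm of [6], Crescenzi et al. [5] showed that greedy can improve considerably if some of its choices are forbidden in advance. They bounded the resulting competitive ratio by a combinatorial measure of the subgraph of remaining choices. Minimizing this measure gives four problems: tasks may be weighted or not, and one may use a single subgraph or several.

The main complexity result of [5], Theorems 9 and 13 there, is that all four problems are hard to approximate. Its proof, the only earlier one that we know of, starts from 3SAT. It joins variable gadgets to clause gadgets by trees built from a third gadget, divides the edges into three classes, and follows truth values along paths in the trees. The weighted problems then require a second pass over the construction.

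The contribution of this paper is a simpler proof of that result, with better constants (see Table 1).

- There is one gadget, and all task types have the same degree.
- The gadget is analyzed by counting, without following any path.
- Weighted and unweighted tasks are covered by the same two lemmas.

The only external result that we use is the NP-completeness of unrestricted three-dimensional matching [7,9].

**Table 1.** Approximation factors below which the problems defined in Section 1.1 are NP-hard.

| Problem | This paper (Theorem 3) | Previous [5] |
|---|---|---|
| MUAS | 7/6 | 21/20 |
| MUAMS | 7/6 | 21/20 |
| MWAS | 6/5 | 9/8 |
| MWAMS | 39/35 | 15/14 |

Our encoding of matchings is adapted from Lenstra, Shmoys and Tardos [10], who use it for scheduling on unrelated machines (see also [4] for max-min allocation). An element lying in $r$ triples receives $r-1$ dummies, and the triple left without a dummy is the selected one. Two further ideas come from [5]: a small measure forces a solution into a normal form, and a gap at small values rules out the use of several subgraphs. What we add is the gadget that makes the dummy argument work for these measures.

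**Paper road map.** Section 1.1 defines the problems. Section 2 derives, for completeness, the competitive bounds of [5] that motivate them. Section 3 contains the hardness proof and does not depend on Section 2. Section 4 lists some open problems.

### 1.1. Preliminaries and notation

Let $G(X\cup P,E)$ be a bipartite graph on a set $X$ of task types and a set $P$ of processors. The neighborhood $\Gamma(x)$ of a type $x$ consists of the processors that may serve it. A *solution* $U$ selects a nonempty set $U(x)\subseteq\Gamma(x)$ for every type $x$, and we say that $x$ *uses* the processors in $U(x)$. Following [5], the set of *adversary processors* of $x$ is

$$A(x)=\bigcup_{x'\,:\;U(x')\cap U(x)\neq\emptyset}\Gamma(x').$$

Taking $x'=x$ shows that $\Gamma(x)\subseteq A(x)$. The two measures of $U$ are

$$\rho_{\mathsf u}(U)=\max_{x\in X}\frac{|A(x)|}{|U(x)|},\qquad \rho_{\mathsf w}(U)=\max_{x\in X}\frac{|A(x)|-1}{|U(x)|}.$$

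A *multi-solution* is a partition of $X$ into nonempty sets $X_1,\dots,X_k$, together with a solution $U_i$ for each subgraph induced by $X_i\cup P$. The measures of $U_i$ are computed within that subgraph. Given $G$, the four problems of [5] ask to minimize the following quantities.

- MIN UNWEIGHTED ADVERSARY SUBGRAPH (MUAS): $\rho_{\mathsf u}(U)$, over all solutions.
- MIN WEIGHTED ADVERSARY SUBGRAPH (MWAS): $\rho_{\mathsf w}(U)$, over all solutions.
- MIN UNWEIGHTED ADVERSARY MULTI-SUBGRAPH (MUAMS): $\sum_i\rho_{\mathsf u}(U_i)$, over all multi-solutions.
- MIN WEIGHTED ADVERSARY MULTI-SUBGRAPH (MWAMS): $k+\sum_i\rho_{\mathsf w}(U_i)$, over all multi-solutions.

For a sequence of arrivals and departures, $\mathsf{opt}$ denotes the least maximum load, over processors and time, that can be achieved off-line. An algorithm is *$r$-competitive* if its loads never exceed $r\cdot\mathsf{opt}$ plus a constant. It is *strictly* $r$-competitive if this constant is zero.

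## 2. Subgraphs and competitive ratios

The *sub-greedy algorithm* places a task of type $x$ on a least loaded processor of $U(x)$. The *sub-greedy\* algorithm* does so separately for each part of a multi-solution, counting only the load of that part. The bounds below are those of [5, Theorems 5, 6 and 8]. We obtain them from one inequality, but the idea is still Graham's averaging argument [8], as applied in [5].

**Proposition 1.** *The sub-greedy algorithm is strictly $(1+\rho_{\mathsf w}(U))$-competitive. With unit weights, it is $\rho_{\mathsf u}(U)$-competitive and strictly $\lceil\rho_{\mathsf u}(U)\rceil$-competitive. The sub-greedy\* algorithm is strictly $(k+\sum_i\rho_{\mathsf w}(U_i))$-competitive and, with unit weights, $\sum_i\rho_{\mathsf u}(U_i)$-competitive.*

**Proof.** Suppose that a task of type $x$ and weight $w$ is placed on a processor of load $L$. The tasks now on $U(x)$ weigh at least $|U(x)|L+w$, and any assignment must place them within $A(x)$. Hence

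$$|U(x)|L+w\le |A(x)|\,\mathsf{opt}.$$

Adding $(|U(x)|-1)w\le(|U(x)|-1)\,\mathsf{opt}$ and dividing by $|U(x)|$ gives $L+w\le(1+\rho_{\mathsf w}(U))\,\mathsf{opt}$. With unit weights, the displayed inequality gives $L<\rho_{\mathsf u}(U)\,\mathsf{opt}$. So $L+1\le\lceil\rho_{\mathsf u}(U)\,\mathsf{opt}\rceil$, which implies both unweighted bounds. For sub-greedy\*, sum over the parts, each of which has optimum at most $\mathsf{opt}$. □

**Example 2** *(Hierarchical servers).* Let $\Gamma(x_i)=\{p_1,\dots,p_i\}$ for $1\le i\le n$ and, as in [5], let $U(x_i)=\{p_j: i/2\le j\le i\}$. If $U(x_h)$ meets $U(x_i)$, then $h\le 2i$. Thus $\alpha=|A(x_i)|$ is at most $\min\{2i,n\}$, and $|U(x_i)|\ge(i+1)/2\ge(\alpha+2)/4$. It follows that $\rho_{\mathsf u}(U)\le 4n/(n+2)$ and $\rho_{\mathsf w}(U)\le 4(n-1)/(n+2)$. Hence sub-greedy is strictly $5n/(n+2)$-competitive and, with unit weights, $4n/(n+2)$-competitive.

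The last bound is stated as strict in [5, Corollary 15], but for this subgraph it needs the additive constant. Take $n=5$ and break ties towards smaller indices. Unit tasks of types $x_5,x_4,x_3,x_3,x_3$ then produce load $3>20/7$, while $\mathsf{opt}=1$.

## 3. Computing good subgraphs is hard

We now state our main result.

**Theorem 3.** *Unless* P = NP, *no polynomial-time algorithm approximates MUAS or MUAMS within a factor smaller than $7/6$, MWAS within a factor smaller than $6/5$, or MWAMS within a factor smaller than $39/35$. This holds even if every task type has exactly eight neighbors.*

### 3.1. The reduction...

An instance of THREE-DIMENSIONAL MATCHING consists of disjoint sets $W_1,W_2,W_3$ of equal size and a set $T\subseteq W_1\times W_2\times W_3$ of triples. It is NP-complete to decide whether there is a *perfect matching*, that is, a set of triples containing every element exactly once [7,9].

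We may assume that every $a\in W_1$ lies in some triple, since otherwise the answer is negative. By listing each triple three times, we may also assume that every $a\in W_1$ lies in at least three triples. Copies are treated as different triples.

The graph $G$ has the following processors.

- Every element of $W_2\cup W_3$ is a processor.
- Every triple $t$ has a set $S_t$ of five *private* processors.
- Every $a\in W_1$, lying in the triples $t_1,\dots,t_r$, has $r-1$ *dummy* processors $d_1,\dots,d_{r-1}$ of its own. We put $D_{t_i}=\{d_{i-1},d_i\}$, with indices taken modulo $r-1$. This set has two elements, because $r\ge3$.

Every triple $t=(a,b,c)$ has two task types, $x_t$ and $y_t$, with

$$\Gamma(x_t)=S_t\cup D_t\cup\{b\},\qquad \Gamma(y_t)=S_t\cup D_t\cup\{c\}.$$

This completes the construction, which takes polynomial time. Each type has eight neighbors, and the *block* $B_t=\Gamma(x_t)\cup\Gamma(y_t)$ has nine processors.

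The idea is that each type will need one processor besides the private ones. A single dummy can serve both $x_t$ and $y_t$, but a triple without a dummy must take both $b$ and $c$.

### 3.2. ... and its analysis

**Lemma 4.** *If $T$ has a perfect matching, then $G$ has a solution $U$ with $\rho_{\mathsf u}(U)=3/2$ and $\rho_{\mathsf w}(U)=4/3$.*

**Proof.** Let both types of every triple $t$ use $S_t$, and give each type one more processor as follows. Fix $a\in W_1$, and let $t_j=(a,b,c)$ be the matching triple among its triples $t_1,\dots,t_r$. Give $b$ to $x_{t_j}$ and $c$ to $y_{t_j}$. For $i<j$, give $d_i$ to both types of $t_i$. For $i>j$, give $d_{i-1}$ to both types of $t_i$.

Types of different triples now use disjoint sets, while the two types of $t$ share $S_t$. So every type $x$ of $t$ has $|U(x)|=6$ and $|A(x)|=|B_t|=9$. □

**Lemma 5.** *If $G$ has a solution $U$ with $\rho_{\mathsf u}(U)<7/4$ or $\rho_{\mathsf w}(U)<8/5$, then $T$ has a perfect matching.*

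**Proof.** Under either hypothesis, every type $x$ satisfies $|U(x)|>\min\{\tfrac47|A(x)|,\ \tfrac58(|A(x)|-1)\}$. In particular,

$$|A(x)|\ge 8,\ 9,\ 14\quad\text{implies}\quad |U(x)|\ge 5,\ 6,\ 9,\quad\text{respectively.}\tag{1}$$

*Every type uses a processor that is not private.* Since $\Gamma(x)\subseteq A(x)$, every type uses at least five processors, by (1). The two types of a triple $t$ choose among the nine processors of $B_t$, so they use a common one. Hence $B_t\subseteq A(x)$ for both types $x$ of $t$. By (1), each of them uses at least six processors, and so one outside $S_t$.

*Types of different triples use disjoint sets.* If a type $x$ of $t$ shared a processor with a type of $t'\ne t$, then $A(x)$ would contain the fourteen processors of $B_t\cup S_{t'}$. By (1), $x$ would use nine processors, but it has only eight neighbors.

Now consider $a\in W_1$. It has fewer dummies than triples, and no dummy is used by two triples. We can therefore select a triple $t=(a,b,c)$ neither of whose types uses a dummy. By the first claim, $x_t$ uses $b$ and $y_t$ uses $c$. By the second claim, the triples selected for different elements of $W_1$ are disjoint. Since $|W_1|=|W_2|=|W_3|$, they form a perfect matching. □

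**Proof of Theorem 3.** A multi-solution with $k=1$ is a solution $U$, with MUAMS measure $\rho_{\mathsf u}(U)$ and MWAMS measure $1+\rho_{\mathsf w}(U)$. In any multi-solution, each type keeps its eight neighbors in its own subgraph, so $\rho_{\mathsf u}(U_i)\ge1$ and $\rho_{\mathsf w}(U_i)\ge7/8$. If $k\ge2$, the two measures are thus at least $2>7/4$ and $15/4>13/5$, respectively. Together with Lemmas 4 and 5, this gives the following bounds on the optima.

| | MUAS and MUAMS | MWAS | MWAMS |
|---|---|---|---|
| $T$ has a perfect matching | $\le 3/2$ | $\le 4/3$ | $\le 7/3$ |
| $T$ has no perfect matching | $\ge 7/4$ | $\ge 8/5$ | $\ge 13/5$ |
| Ratio of the two bounds | $7/6$ | $6/5$ | $39/35$ |

An algorithm whose factor is smaller than the ratio in the last row would distinguish the two cases, and so decide THREE-DIMENSIONAL MATCHING. □

## 4. Conclusions and open problems

The hardness of choosing a subgraph follows from a standard matching reduction, once each triple is represented by two types whose neighborhoods overlap so much that they must share a processor. We do not claim that the constants of Theorem 3 are optimal, and it would be interesting to determine the approximability of each of the four problems.

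Like the theorems of [5] that it strengthens, Theorem 3 concerns the measures $\rho_{\mathsf u}$ and $\rho_{\mathsf w}$, which give upper bounds on the competitive ratio. We leave open the complexity of finding a subgraph that minimizes the competitive ratio itself.
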